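# CoLa in Three Inequalities: A Short Convergence Proof for Decentralized Linear Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

CoLa, introduced by He, Bian and Jaggi, trains generalized linear models over a network by alternating gossip with inexact local solves. It converges linearly for strongly convex regularizers, and at rate $O(1/T)$ for regularizers of bounded support. We give a short, self-contained proof of both theorems, including their duality-gap guarantees, with constants at least as good as the original ones. One round of the algorithm is described by three scalar inequalities, and a weighted sum of these gives both rates. The mixing matrix need not be symmetric or constant. Changing one estimate also improves the network dependence of the leading term from quadratic to linear in the inverse spectral gap.

## 1 Introduction

When training data is spread over devices with no coordinator, each device must work from its own estimate of the global state. A convergence proof then has to follow two errors that feed each other. Local progress drives the estimates apart, and their disagreement corrupts the next local step.

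He, Bian and Jaggi [1] resolved this difficulty for their algorithm CoLa, allowing arbitrary randomized local solvers and requiring no step size adapted to the network. Their two main theorems rest on nine lemmas. These include a long per-iteration computation at a chosen dual subgradient, a comparison of exact and inexact local solutions, and an auxiliary sequence that records all past updates.

**Contributions.** We prove the same theorems without these constructions.

- *A short proof:* A single convexity inequality for the local models is used twice. It bounds the length of the step taken by the solver, and it bounds the duality gap. The rest of the argument uses only smoothness and the inequalities of Jensen, Cauchy–Schwarz and Fenchel–Young.
- *Full strength:* We recover Theorems 1 and 2 of [1], with their constant $36(1+\Theta)$ lowered to $24$. The proof also covers directed and time-varying doubly stochastic mixing, and it gives the linear rate for every aggregation parameter.
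- *Better network dependence:* As a separate by-product, we replace $(1-\beta)^{-2}$ by $(1-\beta)^{-1}$ in the term that carries the condition number or $1/\varepsilon$. Here $1-\beta$ is the spectral gap.

### 1.1 Problem statement

**Setup.** For a nonzero data matrix $A\in\mathbb R^{d\times n}$, consider

$$
F^\star:=\min_{x\in\mathbb R^n}\big[F(x):=f(Ax)+g(x)\big],\qquad g(x):=\sum_{i=1}^n g_i(x_i). \tag{1}
$$

The function $f:\mathbb R^d\to\mathbb R$ is convex with $(1/\tau)$-Lipschitz gradient. Each $g_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is closed, convex and finite at the starting point $0$. We treat two cases:

- every $g_i$ is $\mu$-strongly convex, with $\mu>0$;
- every $g_i$ has *$L$-bounded support*, meaning $\operatorname{dom}g_i\subseteq[-L,L]$ with $L>0$. In this case we set $\mu:=0$.

In both cases, (1) and the subproblems below attain their minima.

**Data partitioning.** Node $k\in\{1,\dots,K\}$ holds the columns indexed by $\mathcal P_k$, where the sets $\mathcal P_k$ partition $\{1,\dots,n\}$. The vector $x_{[k]}$ agrees with $x$ on $\mathcal P_k$ and vanishes elsewhere. Let $\sigma_k$ be the squared spectral norm of the submatrix held by node $k$. Put $\sigma_{\max}:=\max_k\sigma_k$ and $\sigma:=\sum_k\sigma_k|\mathcal P_k|$.

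**Network topology.** The mixing matrix $\mathcal W\in\mathbb R_+^{K\times K}$ is doubly stochastic and satisfies

$$
\big\|\mathcal W-\tfrac1K\mathbf 1\mathbf 1^\top\big\|_2\le\beta<1 .
$$

For symmetric $\mathcal W$, this norm is the second largest eigenvalue modulus, which is the $\beta$ of [1]. We allow a different deterministic matrix in each round, provided the same $\beta$ works for all of them.

### 1.2 Related work

The closest work is [1], which contains the only earlier proof of these theorems that we know. We take from it the decentralized objective, the decentralized duality gap, and the strategy of paying for disagreement out of the decrease of the objective.

CoLa extends the centralized CoCoA framework [2, 3], whose analysis follows that of dual coordinate ascent by Shalev-Shwartz and Zhang [4]. The passage from a one-step recursion to the final rates in Appendix A.3 is essentially theirs. Wu and Wang [5] relate ridge-regularized CoCoA to proximal ADMM and give a unified ergodic analysis of such methods. Their setting has a central server and summable solver errors, so it does not cover CoLa.

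Two further devices are borrowed. Testing a composite model along a segment is standard [6], and Lee and Wright [7, Corollary 1] use it to bound the length of a step computed to relative accuracy. Writing a duality gap as a supremum of linearizations is familiar from the Frank–Wolfe method [8].

For sum-structured objectives, Sun, Daneshmand and Scutari [9] analyze local surrogate problems combined with gradient tracking. Koloskova, Lin and Stich [10] improve the network dependence of gradient tracking. Those algorithms replicate the model at every node, whereas CoLa partitions it.

## 2 The algorithm under study: CoLa

Fix an aggregation parameter $\gamma\in(0,1]$ and a subproblem parameter $\sigma'\ge\gamma K$. The choice made in [1] is $\sigma'=\gamma K$.

> **Algorithm 1 (CoLa [1]).** Start from $x=0$ and $v_1=\dots=v_K=0\in\mathbb R^d$. In each round $t=0,1,\dots$, every node $k$ does the following.
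>
> 1. Gossip: $v_k':=\sum_l\mathcal W_{kl}v_l$. Set $w_k:=\nabla f(v_k')$.
> 2. Compute an approximate minimizer $\Delta_{[k]}$ of the subproblem (2).
> 3. Update: $x_{[k]}^+:=x_{[k]}+\gamma\Delta_{[k]}$ and $v_k^+:=v_k'+\gamma KA\Delta_{[k]}$.

**Local subproblems.** We subtract a constant from the subproblem of [1] so that it vanishes at the origin:

$$
M_k(z):=w_k^\top Az_{[k]}+\frac{\sigma'}{2\tau}\|Az_{[k]}\|^2+\sum_{i\in\mathcal P_k}\big(g_i(x_i+z_i)-g_i(x_i)\big). \tag{2}
$$

Write $\Delta:=\sum_k\Delta_{[k]}$, and let $\mathbb E_t$ denote expectation given the history before round $t$. The accuracy assumption of [1] then reads as follows.

**Assumption 1 (Relative accuracy).** There is $\Theta\in[0,1)$ such that $\mathbb E_tM_k(\Delta)\le(1-\Theta)\min_zM_k(z)$ for every node and every round.

In particular, the iterates stay in $\operatorname{dom}g$ almost surely.

## 3 On the convergence rates of CoLa

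For tuples $V=(v_k)_k$ and $w=(w_k)_k$, with $\bar w:=\frac1K\sum_kw_k$, the decentralized objective and duality gap of [1] are

$$
\begin{aligned}
\mathcal H(x,V)&:=\frac1K\sum_kf(v_k)+g(x),\\
\mathcal G(x,V,w)&:=\mathcal H(x,V)+\frac1K\sum_kf^*(w_k)+g^*(-A^\top\bar w),
\end{aligned}\tag{3}
$$

where $*$ denotes convex conjugation. Under the consensus constraint $v_k=Ax$, the minimum of $\mathcal H$ is $F^\star$. We measure progress by

$$
h_t:=\mathcal H(x^{(t)},V^{(t)})-F^\star,\qquad G_t:=\mathcal G\big(x^{(t)},V'^{(t)},w^{(t)}\big).
$$

The rates involve two constants. We fix $\bar\sigma'$ and any $\eta$ satisfying

$$
\bar\sigma':=(1+\beta)\sigma',\qquad 0<\eta\le\frac{\gamma(1-\Theta)}{1+24\beta/(1-\beta)^2}. \tag{4}
$$

The value $\eta=\gamma(1-\Theta)(1-\alpha)$ used in [1] equals this fraction with $36(1+\Theta)$ in place of $24$, so it is admissible. The proofs of both theorems are in Appendix A.

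### 3.1 Linear rate under strong convexity

**Theorem 1 (Strongly convex case).** *Let every $g_i$ be $\mu$-strongly convex, let Assumption 1 hold, and put*

$$
s_0:=\frac{\tau\mu}{\tau\mu+\sigma_{\max}\bar\sigma'} .
$$

*Then, for every $\varepsilon>0$,*

$$
\begin{aligned}
\mathbb E\,h_T&\le\varepsilon&&\text{whenever}\quad T\ge\frac{1+\eta s_0}{\eta s_0}\log\frac{h_0}{\varepsilon},\\
\mathbb E\,G_T&\le\varepsilon&&\text{whenever}\quad T\ge\frac{1+\eta s_0}{\eta s_0}\log\frac{h_0}{\eta s_0\varepsilon}.
\end{aligned}
$$

### 3.2 Sublinear rate under bounded support

**Theorem 2 (General convex case).** *Let every $g_i$ have $L$-bounded support, let Assumption 1 hold, and put $D:=4L^2\sigma\bar\sigma'/\tau$. Given $\varepsilon>0$, let the integers $t_0,T_0,T$ satisfy*

$$
t_0\ge\Big[\frac{1+\eta}{\eta}\log\frac{2h_0}{D}\Big]_+,\qquad
T_0\ge t_0+\Big[\frac2\eta\Big(\frac{2D}{\varepsilon}-1\Big)\Big]_+,\qquad
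T\ge T_0+\max\Big\{\frac1\eta,\frac{D}{\eta\varepsilon}\Big\}.
$$

*Then $\mathbb E\,\mathcal G(\hat x,\hat V,\hat w)\le\varepsilon$ at the averaged iterate*

$$
(\hat x,\hat V,\hat w):=\frac1{T-T_0}\sum_{t=T_0}^{T-1}\big(x^{(t)},V'^{(t)},w^{(t)}\big).
$$

**Remark 1.** The average printed in [1] starts at $T_0+1$, so its weights do not sum to one. We use the range over which the proof in [1] sums the gaps. Appendix C shows that this correction is needed. It also shows that $\gamma K$ cannot be replaced by the smaller data-dependent value of $\sigma'$ known from CoCoA.

### 3.3 Sharper rates for poorly connected networks

**Proposition 1 (Improved network dependence).** *Theorems 1 and 2 remain true when (4) is replaced by*

$$
\bar\sigma':=(1-\beta)^{1/2}\sigma',\qquad\eta:=\tfrac18\gamma(1-\Theta)(1-\beta)^{3/2}.
$$

To compare the two choices, fix $\gamma$ and $\Theta$ and put $\kappa:=\sigma_{\max}\sigma'/(\tau\mu)$. The factor in front of the logarithm in Theorem 1 improves from

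$$
O\Big(\frac{1+\kappa}{(1-\beta)^2}\Big)\qquad\text{to}\qquad O\Big(\frac{\kappa}{1-\beta}+\frac1{(1-\beta)^{3/2}}\Big).
$$

The coefficient of $1/\varepsilon$ in Theorem 2 likewise becomes linear in $1/(1-\beta)$. The proof is in Appendix B and is not needed for the theorems above.

## 4 Discussion and conclusions

We have derived both convergence theorems for CoLa from three inequalities for a single round. The table shows where the argument is simpler than the original. Lemma numbers refer to the arXiv version of [1].

| Task | In [1] | Here |
|---|---|---|
| Bound the step length | Bound the exact local solution, then its distance to the inexact one (Lemma 5) | Put $s=\frac12$ in (9) |
| Bound the duality gap | Select a dual subgradient, expand the model there, then regroup and estimate the remainders (Lemma 6) | Apply the same inequality (9) inside the identity (10) |
| Control disagreement | Construct a majorizing sequence from past updates, then solve for two parameters (Lemmas 4, 7, 8) | Use the one-step bound (8b) in a weighted sum |

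The resulting recursion is explicit and has the same form as in the centralized theory. We do not know whether the additive term $(1-\beta)^{-3/2}$ in Section 3.3 is necessary.

## References

[1] L. He, A. Bian and M. Jaggi. COLA: Decentralized linear learning. *NeurIPS*, 2018. arXiv:1808.04883.

[2] C. Ma, V. Smith, M. Jaggi, M. I. Jordan, P. Richtárik and M. Takáč. Adding vs. averaging in distributed primal-dual optimization. *ICML*, 2015.

[3] V. Smith, S. Forte, C. Ma, M. Takáč, M. I. Jordan and M. Jaggi. CoCoA: A general framework for communication-efficient distributed optimization. *JMLR*, 18(230):1–49, 2018.

[4] S. Shalev-Shwartz and T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. *JMLR*, 14:567–599, 2013.

[5] R. Wu and A. Wang. On the relationship between CoCoA and ADMM for distributed empirical risk minimization. arXiv:2502.00470, 2025.

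[6] Yu. Nesterov. Gradient methods for minimizing composite functions. *Mathematical Programming*, 140:125–161, 2013.

[7] C.-p. Lee and S. J. Wright. Inexact successive quadratic approximation for regularized optimization. *Computational Optimization and Applications*, 2019. arXiv:1803.01298.

[8] M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

[9] Y. Sun, A. Daneshmand and G. Scutari. Distributed optimization based on gradient-tracking revisited: Enhancing convergence rate via surrogation. arXiv:1905.02637, 2019.

[10] A. Koloskova, T. Lin and S. U. Stich. An improved analysis of gradient tracking for decentralized machine learning. *NeurIPS*, 2021. arXiv:2202.03836.

[11] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

# Appendix

## A Proofs

We fix notation in A.1, analyze one round in A.2, and deduce the theorems in A.3.

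### A.1 Notation and observations

Consider one round and drop the index $t$. Give $K$-tuples of vectors the inner product $\langle U,Y\rangle:=\frac1K\sum_ku_k^\top y_k$ and the associated norm. Identify a vector with the corresponding constant tuple. Taking the mean of a tuple is then the orthogonal projection onto the constant tuples.

**Disagreement.** The tuple $Bz:=(KAz_{[k]})_k$ has mean $Az$, and the update reads $V^+=V'+\gamma B\Delta$. Gossip preserves means, so by induction $V$ and $V'$ both have mean $Ax$. Put

$$
r:=\|V-Ax\|,\qquad e:=\frac{r^2}{2\gamma\tau}.
$$

The definition of $\beta$ and the smoothness of $f$ give

$$
\|V'-Ax\|\le\beta r,\qquad\|w-\bar w\|\le\|w-\nabla f(Ax)\|\le\frac{\beta r}{\tau}. \tag{5}
$$

**Suboptimality.** The suboptimality after gossip, $h':=\mathcal H(x,V')-F^\star$, satisfies

$$
0\le h'\le h,\qquad h'\le G. \tag{6}
$$

Indeed, Jensen's inequality gives $F(x)\le\mathcal H(x,V')\le\mathcal H(x,V)$. By Fenchel–Young, the conjugate terms in (3) sum to at least $-F(u)$ for every $u$, which gives $h'\le G$.

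**The model.** Write $M:=\sum_kM_k=\ell+q$, where

$$
\ell(z):=\langle w,Bz\rangle+g(x+z)-g(x),\qquad
q(z):=\frac{\sigma'}{2\tau}\sum_k\|Az_{[k]}\|^2\ \ge\ \frac{\gamma}{2\tau}\|Bz\|^2 .
$$

The last inequality is the condition $\sigma'\ge\gamma K$. Let $C:=-\min M\ge0$ be the best decrease the model allows. The $M_k$ depend on disjoint blocks, so Assumption 1 gives $\mathbb E_tM(\Delta)\le-(1-\Theta)C$.

**The two cases.** These differ only through the deterministic function

$$
R(s):=\sup_{z\in\operatorname{dom}g-\operatorname{dom}g}\Big\{\frac{\bar\sigma'}{\sigma'}s^2q(z)-\frac\mu2s(1-s)\|z\|^2\Big\},\qquad s\in[0,1].
$$

We have $\|Az_{[k]}\|^2\le\sigma_k\|z_{[k]}\|^2$, and $|z_i|\le2L$ under bounded support. Hence

$$
R(s)\le0\ \text{ for }s\le s_0\ \text{ in Theorem 1},\qquad R(s)\le\frac{Ds^2}{2}\ \text{ in Theorem 2}. \tag{7}
$$

### A.2 Main lemmas

**Lemma 1 (Three inequalities).** *In every round, and for every $s\in[0,1]$,*

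$$
\mathbb E_th^+\le h'-\gamma(1-\Theta)C, \tag{8a}
$$

$$
\mathbb E_te^+\le\beta e+\frac{4C}{1-\beta}, \tag{8b}
$$

$$
sG\le C+3\beta e+R(s). \tag{8c}
$$

*Proof.* Throughout, $z$ ranges over $\operatorname{dom}g-x$. Since $g$ is $\mu$-strongly convex, where $\mu=0$ is allowed,

$$
-C\le M(sz)\le s\,\ell(z)+s^2q(z)-\frac\mu2s(1-s)\|z\|^2. \tag{9}
$$

(a) By smoothness of $f$ and convexity of $g$,

$$
h^+\le h'+\gamma\ell(\Delta)+\frac{\gamma^2}{2\tau}\|B\Delta\|^2\le h'+\gamma M(\Delta).
$$

Applying $\mathbb E_t$ gives (8a).

(b) Taking $z=\Delta$ and $s=\frac12$ in (9) gives $q(\Delta)\le4C+2M(\Delta)$, so $\mathbb E_tq(\Delta)\le4C$. Since $Ax^+$ is the mean of $V^+$, we have $r^+\le\|V^+-Ax\|\le\beta r+\gamma\|B\Delta\|$. The inequality $(\beta a+b)^2\le\beta a^2+b^2/(1-\beta)$ now gives

$$
e^+\le\beta e+\frac{q(\Delta)}{1-\beta}.
$$

Applying $\mathbb E_t$ gives (8b).

(c) Use $f(v_k')+f^*(w_k)=w_k^\top v_k'$, the definition of $g^*$, and the fact that $V'+Bz$ has mean $A(x+z)$. This gives

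$$
\begin{aligned}
G&=\sup_z\big\{\langle w,V'\rangle+g(x)-\bar w^\top A(x+z)-g(x+z)\big\}\\
&=\sup_z\big\{\langle w-\bar w,\,V'+Bz\rangle-\ell(z)\big\}.
\end{aligned}\tag{10}
$$

Since $w-\bar w$ is orthogonal to the constant tuple $Ax$, the last inner product is at most $\|w-\bar w\|(r+\|Bz\|)$. By (5), Young's inequality and $s,\gamma\le1$,

$$
s\|w-\bar w\|\big(r+\|Bz\|\big)\le\frac\beta\tau\Big(r^2+\frac{r^2}{2\gamma}+\frac{\gamma s^2}{2}\|Bz\|^2\Big)\le3\beta e+\beta s^2q(z). \tag{11}
$$

Multiply (10) by $s$. Bound the inner product by (11) and $-s\,\ell(z)$ by (9). The result is (8c). ∎

**Lemma 2 (Recursion).** *There are numbers $a_t\ge\mathbb E\,h_t\ge0$, with $a_0=h_0$, such that*

$$
a_{t+1}+\eta s\,\mathbb E\,G_t\le a_t+\eta R(s)\qquad\text{for }0\le s\le1, \tag{12}
$$

$$
a_{t+1}\le(1-\eta s)\,a_t+\eta R(s)\qquad\text{for }0\le s\le\tfrac1{1+\eta}. \tag{13}
$$

*Proof.* Put $c:=6\beta\eta/(1-\beta)$ and $a_t:=\mathbb E[h_t+ce_t]$. Then $a_0=h_0$, because $e_0=0$. Add (8a), (8b) and (8c) with weights $1$, $c$ and $\eta$. The coefficient of $C$ is

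$$
-\gamma(1-\Theta)+\frac{24\beta\eta}{(1-\beta)^2}+\eta,
$$

which is nonpositive by (4). Therefore

$$
\mathbb E_t[h^++ce^+]+\eta sG\le h'+\frac{1+\beta}{2}\,ce+\eta R(s). \tag{14}
$$

Since $h'\le h$, taking expectations gives (12).

For (13), note that $h'-\eta sG\le(1-\eta s)h$ by (6). Also, (4) implies $\eta\le\big(1+\frac{2\beta}{1-\beta}\big)^{-1}=\frac{1-\beta}{1+\beta}$. So for $s\le\frac1{1+\eta}$,

$$
\frac{1+\beta}2\le\frac1{1+\eta}\le1-\eta s .
$$

Insert both bounds into (14) and take expectations. ∎

### A.3 Main theorems

From here on we use only Lemma 2, the bounds (7) and the convexity of $\mathcal G$.

**Proof of Theorem 1.** The number $s:=s_0/(1+\eta s_0)$ is at most $s_0$ and at most $1/(1+\eta)$. So (13) and (7) give

$$
\mathbb E\,h_T\le a_T\le h_0\exp\Big(-\frac{\eta s_0T}{1+\eta s_0}\Big).
$$

Taking $s=s_0$ in (12) gives $\eta s_0\,\mathbb E\,G_T\le a_T$. Both claims follow. ∎

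**Proof of Theorem 2.** First take $s=1/(1+\eta)$ in (13). Since $R(s)\le Ds/2$, we obtain $a_{t+1}-\frac D2\le(1-\eta s)(a_t-\frac D2)$. Hence

$$
a_{t_0}\le\frac D2+h_0\exp\Big(-\frac{\eta t_0}{1+\eta}\Big)\le D .
$$

Next, for $t\ge t_0$ write $m:=t-t_0+2/\eta$. We claim that $a_t\le2D/(\eta m)$. This was just shown for $t=t_0$. For the induction step, take $s=\frac{2}{\eta(m+2)}\le\frac1{1+\eta}$ in (13):

$$
a_{t+1}\le\frac{2D}{\eta}\Big(\frac1{m+2}+\frac1{(m+2)^2}\Big)\le\frac{2D}{\eta(m+1)} .
$$

By the choice of $T_0$, it follows that $a_{T_0}\le\varepsilon/2$.

Finally, let $N:=T-T_0$ and $s:=1/(\eta N)$, so that $s\le\min\{1,\varepsilon/D\}$. Summing (12) gives

$$
\frac1N\sum_{t=T_0}^{T-1}\mathbb E\,G_t\le a_{T_0}+\frac{Ds}2\le\varepsilon .
$$

The function $\mathcal G$ is jointly convex, so the left side is at least $\mathbb E\,\mathcal G(\hat x,\hat V,\hat w)$. ∎

## B Details regarding the sharper rates

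Appendix A discards the gain $h-h'$ of the gossip step. Here we use that gain, in place of (5), to control the spread of the gradients. We need one standard fact [11, Theorem 2.1.5]: a convex $f$ on $\mathbb R^d$ with $(1/\tau)$-Lipschitz gradient satisfies

$$
f(u)-f(v)-\nabla f(v)^\top(u-v)\ge\frac\tau2\|\nabla f(u)-\nabla f(v)\|^2\qquad\text{for all }u,v.
$$

**Proof of Proposition 1.** The bounds (7) hold for any $\bar\sigma'>0$, so it suffices to prove Lemma 2 with the new constants. Put $\rho:=1-\beta$. By double stochasticity and the fact above,

$$
\begin{aligned}
h-h'&=\frac1K\sum_{k,l}\mathcal W_{kl}\big[f(v_l)-f(v_k')-w_k^\top(v_l-v_k')\big]
\ge\frac{\tau}{2K}\sum_{k,l}\mathcal W_{kl}\|\nabla f(v_l)-w_k\|^2\\
&\ge\frac\tau2\Big(\|w-\bar w\|^2-\|\mathcal W^\top(w-\bar w)\|^2\Big)
\ge\frac{\tau\rho}{2}\|w-\bar w\|^2 .
\end{aligned}
$$

For the second inequality, replace each $\nabla f(v_l)$ by $\sum_k\mathcal W_{kl}w_k$, which minimizes the sum over $k$. The third uses $1-\beta^2\ge\rho$.

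Young's inequality now gives a substitute for (11). For every $p\ge0$,

$$
p\|w-\bar w\|\big(r+\|Bz\|\big)\le\frac{h-h'}{\gamma}+\frac{\gamma p^2}{2\tau\rho}\big(r+\|Bz\|\big)^2\le\frac{h-h'}{\gamma}+\frac{2p^2}{\rho}\big(e+q(z)\big).
$$

Take $p:=\theta s$, where $\theta:=\rho^{3/2}/4$ and $s\in[0,1]$. Then

$$
\frac{2p^2}\rho\le\frac{\rho^2}8,\qquad\Big(1+\frac2\rho\Big)p^2\le\theta\rho^{1/2}s^2,\qquad p(1-p)\ge\theta s(1-s).
$$

Multiplying (10) by $p$, and using (9) with $p$ in place of $s$, therefore gives

$$
\theta sG\le C+\frac{h-h'}{\gamma}+\frac{\rho^2}{8}\,e+\theta R(s). \tag{15}
$$

Let $\lambda:=\gamma(1-\Theta)/2$, so that $\eta=\lambda\theta$, and let $c:=\lambda\rho/4$. Add (8a), (8b) and (15) with weights $1$, $c$ and $\lambda$. The terms in $C$ cancel, and we obtain

$$
\mathbb E_t[h^++ce^+]+\eta sG\le h'+\frac{h-h'}2+\frac{1+\beta}2\,ce+\eta R(s).
$$

Since $\eta\le\rho/8$, both $\frac12$ and $\frac{1+\beta}2$ are at most $1-\eta s$. Together with (6), this gives (12) and (13) for $a_t:=\mathbb E[h_t+ce_t]$. ∎

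## C Details regarding Remark 1

**The averaging window.** Take $d=1$ and $f(v)=v$, so that $f^*$ is finite only at $1$. Summing the gradients from $T_0+1$ to $T-1$ and dividing by $T-T_0$ gives $1-1/(T-T_0)$. The gap at that point is infinite, so the printed average must be corrected.

**The subproblem parameter.** Appendix E.2 of [1] mentions the threshold

$$
\sigma'_{\min}=\gamma\max_x\frac{\|Ax\|^2}{\sum_k\|Ax_{[k]}\|^2},
$$

although the constants in its proofs are computed with $\sigma'=\gamma K$. This threshold does not suffice for convergence.

Take $K=n=d=6$ and $A=I$, with one column per node. Let $f(v)=\frac12\|v-\mathbf 1\|^2$, $g_i(x_i)=\frac12x_i^2$ and $\mathcal W=\frac12I+\frac1{12}\mathbf 1\mathbf 1^\top$. Use exact solves with $\tau=\gamma=1$ and $\sigma'=\sigma'_{\min}=1$. Then

$$
(v_1')_1=\tfrac12\big((v_1)_1+x_1\big),\qquad\Delta_1=\tfrac12\big(1-(v_1')_1-x_1\big).
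$$

So the pair $(y,\xi):=\big((v_1)_1-\frac12,\ x_1-\frac12\big)$ evolves by

$$
(y,\xi)\mapsto\Big(-y-4\xi,\ \frac{\xi-y}{4}\Big).
$$

This linear map has determinant $-5/4$. The first two iterates, $(-\frac12,-\frac12)$ and $(\frac52,0)$, are linearly independent. The area spanned by consecutive iterates therefore grows like $(5/4)^t$. Hence the iterates are unbounded, and so is $h_t$.
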